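# Sampling minimal Boolean patterns over distinct items: fixed-parameter linear time and a nearly matching conditional lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract** Li and Zaki proposed sampling the minimal DNF expressions of a dataset with a Markov chain, but gave no bound on the time this takes. We determine the cost of the task as a function of the pattern size. Suppose that there are $n$ transactions and $m$ items, that no two items have the same tidset, and that negation is allowed. For every support threshold up to $n/2$, an exactly uniform frequent minimal DNF with at most $s$ literals can be drawn in expected time $2^{O(s^{3/2}\log s)}n$. For fixed $\varepsilon$ and $s\ge 1+\log(1/\varepsilon)$, thresholds up to $(1-\varepsilon)n$ cost at most a further factor $m$. The first bound also holds for negation-free patterns of categorical data at threshold one. These upper bounds use a recent theorem on unavoidable submatrices. Under the randomized exponential time hypothesis, we prove that the exponent $3/2$ cannot be lowered, even for approximate sampling.

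**Keywords** Minimal Boolean expressions · Pattern sampling · Fixed-parameter tractability · VC-dimension · Exponential time hypothesis

## 1 Introduction

A Boolean pattern in disjunctive normal form (DNF) is minimal if no literal or clause can be deleted without changing the transactions that it selects. Such patterns are too numerous to list, so Li and Zaki (2016) proposed to sample them and to use the samples as features. They showed that the stationary distribution of their Markov chain is nearly uniform on the minimal expressions. They did not settle whether this chain, or any other method, reaches such a distribution much faster than exhaustive search.

The question matters most for short patterns. The samples reported by Li and Zaki have about three clauses. By contrast, if the $n$ transactions are distinct and negation is allowed, every nonempty proper set of transactions has a minimal description. A uniform sample from all minimal DNFs over $m$ items then typically has $\Omega(n/\log m)$ literals. We therefore bound the number of literals by a parameter $s$. Exhaustive search examines $m^{\Theta(s)}$ expressions, and we ask whether $s$ can be removed from the exponent of $m$.

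A small example suggests why it can. Take a table with one person of each age, and let the item $x_i$ mean "age at least $i$". No minimal conjunction has more than two literals. Yet every set of thresholds yields a minimal DNF, such as $\bar x_{18}\vee x_{30}\bar x_{45}\vee x_{65}$. A constant fraction of all expressions of size $s$ are thus minimal, however many items there are. We show that this abundance occurs in every dataset with enough distinct items. Our contributions are as follows.

(a) If the items have distinct tidsets and $m\ge R$, where $R=2^{O(\sqrt s\log s)}$, then at least $(m/R)^s$ minimal DNFs of size $s$ have support at least $n/2$. Versions hold for higher thresholds and for negation-free patterns of categorical data (Theorems 1 and 2).

(b) Consequently, plain rejection sampling gives exactly uniform samples in these settings. For each fixed $s$ its time is at most linear in the size of the dataset, and its dependence on $s$ is $2^{O(s^{3/2}\log s)}$ (Theorem 3).

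(c) Under the randomized exponential time hypothesis, every sampler needs time $2^{s^{3/2}/\operatorname{polylog}s}$ in the worst case, even if it is only roughly uniform (Theorem 4). Rejection sampling is therefore optimal up to logarithmic factors in the exponent.

(d) Under the same hypothesis, no running time $f(s)(nm)^{O(1)}$ is possible if duplicate items are kept, if negation is forbidden on arbitrary binary data, or if each clause has its own support threshold (Theorem 5).

### 1.1 Preliminaries

*Dataset:* A dataset has $n$ rows (transactions) and $m$ binary items. The tidset $T(x)$ is the set of rows where the item $x$ is true. The dataset is *clarified* if different items have different tidsets. Merging equal columns achieves this. It is *categorical* if its items are grouped into attributes, and the tidsets of the items of each attribute partition the rows into nonempty sets. Logarithms are to base 2.

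*Boolean expressions:* A literal is an item $x$ or its negation $\bar x$. A clause is a set of literals, read as a conjunction. An expression $Z$ is a set of clauses, read as a disjunction. Its size $|Z|$ counts occurrences of literals, and its support is the number of rows that it accepts. It is *read-once* if no item occurs twice.

*Minimal expressions:* An expression of positive support is a *minDNF* if every deletion of literals or clauses changes its tidset. An emptied clause counts as true. We use Theorem 1 of Li and Zaki (2016) in the following form.

**Lemma 1** *An expression $Z$ is a minDNF if and only if*

*(a) every clause has a private row, accepted by that clause and by no other, and*

*(b) every literal of every clause has a critical row, which is rejected by $Z$ and satisfies the other literals of that clause.*

Let $\mathcal M_s(\sigma)$ and $\mathcal M_{\le s}(\sigma)$ be the sets of minDNFs with support at least $\sigma$ and with size exactly $s$ and at most $s$, respectively. The case $\sigma=1$ is the default setting in the classification experiments of Li and Zaki. Except in Theorem 5, we impose no constraints on individual clauses.

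*Words:* A word is a nonempty sequence of literals separated by the symbols $\wedge$ and $\vee$. There are $(4m)^j/2$ words with $j$ literals, and hence fewer than $(4m)^s$ with at most $s$ literals. Sorting the literals of each clause, and then the clauses, gives each expression exactly one *canonical* word.

*Model of computation:* Algorithms have random access to the dataset and draw uniform integers at unit cost. The randomized exponential time hypothesis (rETH) says that bounded-error algorithms for 3-SAT need time exponential in the number of variables. By the sparsification lemma (Impagliazzo et al. 2001), it excludes time $2^{o(N)}$ for formulas with $N$ clauses.

## 2 Related work

Shima et al. (2004) and Zhao et al. (2006) gave methods for listing minimal DNF expressions. Direct samplers exist for itemsets weighted by frequency and similar measures (Boley et al. 2011), and for interval patterns under frequency constraints (Bekkoucha et al. 2026). They do not enforce minimality. Hashing methods handle many constraints, but call a search procedure that may take exponential time (Dzyuba et al. 2017). Boley and Grosskreutz (2009) showed that the number of frequent itemsets is hard to approximate. For minDNFs of size $s$, we know of no earlier sampler with running time $f(s)(nm)^{O(1)}$.

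Ding et al. (1996) and Balogh and Bollobás (2005) proved that a binary matrix with many distinct columns contains a large identity, complemented identity or triangular submatrix. Anstee and Lu (2014) showed that $2^{O(q^2)}$ columns force one of order $q$. Hons (2025) obtained a polynomial bound for fixed VC-dimension. The preprint *Shattering, stars, and thresholds* (SST 2026) makes the exponent linear in the VC-dimension, and our upper bounds use this version. With the theorem of Anstee and Lu in its place, they still hold with a larger power of $s$ in the exponent. These submatrices alone cannot give the exponent $3/2$, since forcing one of order $s$ takes at least $2^{s-1}$ columns. The additional observation is that $O(\sqrt s)$ shattered rows already support a minDNF of size $s$.

The passage from a Ramsey theorem to a density bound, and then to random sampling, follows Jerrum and Meeks (2017). Our lower bound makes solutions dominate a distribution by replication, as in Jerrum et al. (1986). It also routes a constraint system through a network, as in Polishchuk and Spielman (1994) and Marx (2010). Bafna et al. (2025) prove stronger results of the kind given in our Lemma 6. The new part of the lower bound is the dataset of Sect. 5.1, which imitates replication with distinct items while controlling every expression that uses negation.

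## 3 Density of minimal Boolean expressions

A family of items *shatters* a set $S$ of rows if every subset of $S$ equals $T(x)\cap S$ for some item $x$ of the family. Its VC-dimension is the largest size of a shattered set. Items $x_1,\dots,x_q$ and rows $t_0,\dots,t_q$ form

- a *star* of order $q$ if $x_i$ is true at $t_j$ exactly when $i=j$,
- a *costar* of order $q$ if $x_i$ is true at $t_j$ exactly when $i\ne j$,
- a *staircase* of order $q$ if $x_i$ is true at $t_j$ exactly when $i\le j$.

We use two known results.

**Fact 1** (SST 2026, Theorem 5) *There is a constant $c_0>0$ such that every finite family $\mathcal H$ of at least two distinct binary columns contains, up to row and column order, an identity, complemented identity or triangular matrix of some order $q$ with $1+q\ge|\mathcal H|^{c_0/\mathrm{VC}(\mathcal H)}$.*

Put $\kappa=\lceil 1/c_0\rceil$. Each of these matrices of order $q+2$ contains one of our configurations of order $q$. Hence any $(q+3)^{\kappa d}$ distinct items of VC-dimension at most $d$ contain a star, costar or staircase of order $q$.

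**Fact 2** (Haussler 1995) *Let $0<\eta\le1$. If a family has VC-dimension at most $d$, and any two of its items differ on at least $\eta n$ rows, then it has at most $e(d+1)(2e/\eta)^d$ items.*

**Lemma 2** *Let $s\ge 1$, $0\le r\le s$ and $w=\lceil\sqrt s\rceil$. If a family shatters $2^{r+1}w$ rows, then some read-once minDNF over this family has size $s$ and support at least $(1-2^{-r})n$. For $r=0$ it can be chosen without negation.*

*Proof* Divide the shattered set $S$ into cells of $2w$ rows, indexed by $\{0,1\}^r$. Choose items $y_1,\dots,y_r$ whose values on each cell spell its index. Some pattern $\beta\in\{0,1\}^r$ is taken by these items on at most $2^{-r}n$ rows of the dataset. Let $\ell_i$ be the literal stating that $y_i\ne\beta_i$. Then $\ell_1\vee\dots\vee\ell_r$ accepts all rows with another pattern.

Write the cell $\beta$ as $\{p_1,\dots,p_w\}\cup J$, where $|J|=w$. Write $s-r$ as a sum of at most $w$ integers $s_i$ between 1 and $w$. For each $i$, partition $J$ into nonempty sets $J_{i1},\dots,J_{is_i}$, and choose items with
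$$T(x_{ij})\cap S=\{p_i\}\cup(J\setminus J_{ij}).$$
All chosen items differ on $S$. Within $S$, the clause $C_i=\bigwedge_j x_{ij}$ accepts only $p_i$.

Let $Z$ be the disjunction of all $\ell_i$ and all $C_i$. It rejects $J$. The row $p_i$ is private to $C_i$, and every row of $J_{ij}$ is critical for $x_{ij}$. The cell that differs from $\beta$ only in coordinate $i$ is private to $\ell_i$, and every row of $J$ is critical for $\ell_i$. Lemma 1 applies. □

**Lemma 3** *Let $x_1,\dots,x_s$ form a star, costar or staircase, where $s\ge2$. Call a row of the dataset flat if these items all have the same value on it.*

*(a) Unless they form a staircase and $s$ is odd, some read-once minDNF on exactly these items accepts every flat row.*

*(b) If they form a staircase, some read-once minDNF on exactly these items has support at least $n/2$.*

*Proof* Consider a star. If no row makes all the $x_i$ true, take $\bar x_1\cdots\bar x_s$. Its private row is $t_0$, and $t_i$ is critical for $\bar x_i$. If some row $t_*$ makes them all true, take $x_1\vee\bar x_2\cdots\bar x_s$. The private rows are $t_*$ and $t_0$. For $i\ge2$ the row $t_i$ is critical for $\bar x_i$, and $t_2$ is also critical for $x_1$. A costar is handled by negating every literal.

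For a staircase, put $E_0=\bar x_1$, $E_s=x_s$, and $E_j=x_j\bar x_{j+1}$ for $0<j<s$. Among $t_0,\dots,t_s$, the clause $E_j$ accepts only $t_j$. Let $Z_0$ and $Z_1$ be the disjunctions of the $E_j$ with even and odd $j$, respectively. Each uses every item once. Both are minimal, because $t_{j-1}$ is critical for $x_j$ in $E_j$ and $t_{j+1}$ is critical for $\bar x_{j+1}$.

If $s$ is even, then $Z_0$ contains $E_0$ and $E_s$, so it accepts all flat rows. Finally, every row of the dataset satisfies some $E_j$: take the largest $j$ such that $x_1,\dots,x_j$ are all true. Thus $Z_0$ or $Z_1$ accepts at least half the rows. □

**Theorem 1** *Let $s\ge2$ and $2^{-s}\le\varepsilon\le1/2$, and suppose that $s$ is even or $\varepsilon=1/2$. There is an integer $R=(s/\varepsilon)^{O(\sqrt s/\varepsilon)}$ such that every clarified dataset with $m\ge R$ items satisfies*
$$|\mathcal M_s((1-\varepsilon)n)|\ge(m/R)^s.$$

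*Proof* Put $r=\lceil\log(1/\varepsilon)\rceil\le s$ and $d=2^{r+1}\lceil\sqrt s\rceil\le8\sqrt s/\varepsilon$. Let
$$R=\left\lceil e(d+1)(2es/\varepsilon)^d\right\rceil(s+3)^{\kappa d}.$$
Call a set of $s$ items *good* if some read-once minDNF on exactly these items has support at least $(1-\varepsilon)n$. We claim that every family of $R$ items contains a good set.

If the family shatters $d$ rows, Lemma 2 proves the claim. Otherwise choose a maximal subfamily whose items differ pairwise on at least $\varepsilon n/s$ rows. Every item of the family differs from one of these on fewer than $\varepsilon n/s$ rows. By Fact 2, some item $z$ is this close to at least $(s+3)^{\kappa d}$ items. By Fact 1, those items contain a star, costar or staircase $x_1,\dots,x_s$. All the $x_i$ agree with $z$ outside fewer than $\varepsilon n$ rows, so more than $(1-\varepsilon)n$ rows are flat. Lemma 3(a) now proves the claim, except for a staircase of odd order. In that case $\varepsilon=1/2$ and Lemma 3(b) applies.

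Each good set lies in $\binom{m-s}{R-s}$ families of $R$ items. The number of good sets is therefore at least
$$\binom mR\Big/\binom{m-s}{R-s}=\binom ms\Big/\binom Rs\ge(m/R)^s. \tag{1}$$
Different good sets give different expressions. □

The square root is necessary. A minDNF with support $p$ has at most $p$ clauses, each with at most $n-p$ literals, so its size is at most $n^2/4$. The dataset with $n=\lceil2\sqrt s\rceil-1$ rows and all $2^n$ possible items thus has no minDNF of size $s$.

### 3.1 Categorical data without negation

In categorical data, the other values of an attribute can take the place of negation.

**Theorem 2** *For $s\ge 2$ there is an integer $R=s^{O(\sqrt s)}$ such that every clarified categorical dataset with $m\ge R$ items has at least $(m/R)^s$ negation-free minDNFs of size $s$.*

*Proof* Put $K=2s(s+1)$. Suppose first that at least half the items belong to attributes with more than $K$ values. Each row lies in less than a $1/K$ fraction of these items. Fix a representative row in the tidset of each, and draw $x_0,\dots,x_s$ independently and uniformly among them. With probability at least $1-s(s+1)/K=1/2$, no $x_i$ contains the representative of $x_j$ for $j\ne i$. Then $x_1,\dots,x_s$ form a star, and their disjunction is minimal. This gives at least $(m/2)^s/(2\,s!)\ge(m/4s)^s$ expressions.

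Otherwise, consider the at least $m/2$ items whose attributes have at most $K$ values. Put $q=(K+1)s$, and take any $R'=(q+3)^{2\kappa\lceil\sqrt s\rceil}$ of them. If they shatter $2\lceil\sqrt s\rceil$ rows, use Lemma 2 with $r=0$. If not, Fact 1 gives a configuration of order $q$. For a star take the disjunction of $s$ of its items, and for a costar take their conjunction.

For a staircase, choose $\lfloor s/2\rfloor$ disjoint groups of $K+1$ consecutive rows, avoiding $t_q$. Let $t_l$ be the last row of a group. The other $K$ rows falsify $x_l$, so they take at most $K-1$ values of its attribute. Two of them, $t_i$ and $t_j$ with $i<j$, therefore share a value $y$. Among the staircase rows, the clause $x_jy$ accepts $t_j$ and only rows with index in $[j,l-1]$. Take one such clause for each group, and add the clause $x_q$ if $s$ is odd. The rows $t_j$, and $t_q$ for the added clause, are private. The rows $t_i$ and $t_l$ are rejected, and they supply the critical rows. So the result is a minDNF of size $s$.

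In every case the $R'$ items contain a set of $s$ items that yields a negation-free minDNF, after some members are replaced by other values of their attributes. For $m\ge 2R'$, the count in (1) gives at least $(m/2R')^s$ such sets. Each expression arises from at most $K^s$ sets. Hence $R=2KR'$ covers both cases. □

## 4 Sampling minimal DNF expressions

The sampler for $\mathcal M_{\le s}(\sigma)$ repeats one trial until it succeeds.

1. Draw a word with at most $s$ literals uniformly at random.
2. If it is the canonical word of a minDNF with support at least $\sigma$, output that expression.

For size exactly $s$, or for negation-free expressions, step 2 also tests that restriction. To detect an empty family, we scan all words deterministically, one per trial, and report "empty" if none passes the test.

**Theorem 3** *Let the dataset be clarified, and let $s\ge2$, $2^{1-s}\le\varepsilon\le1/2$ and $1\le\sigma\le(1-\varepsilon)n$. The algorithm returns an exactly uniform member of the target family, or reports that it is empty, within the following expected times.*

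*(a) For $\mathcal M_{\le s}(\sigma)$, the time is $2^{O(\varepsilon^{-1}s^{3/2}\log(s/\varepsilon))}\,nm$.*

*(b) If $s$ is even or $\varepsilon=1/2$, the factor $m$ can be dropped, and the same bound holds for $\mathcal M_s(\sigma)$. In particular, the time is $2^{O(s^{3/2}\log s)}n$ whenever $\sigma\le n/2$.*

*(c) If the dataset is categorical and $\sigma=1$, the time for negation-free minDNFs of size $s$, or at most $s$, is $2^{O(s^{3/2}\log s)}n$.*

*Proof* Each expression has one canonical word, so the output is uniform. A trial takes time $O(sn)$. Indeed, the false literals of each clause at each row determine the support and all private and critical rows.

Let $R$ be as in Theorem 1 for (b), and as in Theorem 2 for (c). If $m<R$, there are fewer than $(4R)^s$ words. This bounds the length of the scan and, for a nonempty family, the expected number of trials. If $m\ge R$, a trial succeeds with probability at least $(m/R)^s/(4m)^s=(4R)^{-s}$. This proves (b) and (c).

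For (a) with odd $s$, apply Theorem 1 to $s-1$. The case $m<R$ is unchanged. For $m\ge R$ the success probability is at least $(m/R)^{s-1}/(4m)^s$, which costs at most a further factor $m$. □

The method also counts. By Chebyshev's inequality, the number of trials needed for $O(\xi^{-2})$ successes estimates the size of a nonempty family within a factor $1\pm\xi$, with probability at least $2/3$.

## 5 Lower bounds

The exponent $3/2$ reappears for the following reason. With $h$ extra rows, an item can be replaced by $2^h$ distinct near-copies. A uniform sample then favors expressions with many literals from these items. We arrange that such expressions encode solutions of a constraint system. The extra rows can be exploited by only $O(h^2+h\sqrt s)$ literals, so $h$ can be almost $\sqrt s$. Each of $\Theta(s)$ other literals can then carry almost $\sqrt s$ bits of the solution.

### 5.1 The dataset

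Consider a system of $k$ constraints over variables with values in $\{1,\dots,W\}$. Each constraint lists three variables, with repetition allowed, and each variable occurs in some constraint. Call the system *$\delta$-far* if every assignment violates at least $\delta k$ constraints. Put
$$B=\lceil400/\delta\rceil,\qquad Q=4Bk,\qquad s=4Q,\qquad h=\left\lceil16B\log\bigl(8(QW^3+6)\bigr)\right\rceil.$$
For each constraint create $B$ groups of four *sites*. A group has one *setting site* for the constraint and one *testing site* for each listed variable. There are $Q$ sites in all.

*Rows:* The rows are the following.

- The set $S_0$ has a row $r_g$ for each site $g$, and one further row $r_0$.
- For each variable $v$ and each sign $\pm$, there is a *chain* of rows $(v,\pm,i)$, ordered by $i=1,\dots,W+1$. The unions of the chains of each sign are $S_+$ and $S_-$.
- There are four rows $u_0,u_1,u_2,u_3$. We write $U=\{u_1,u_2,u_3\}$.
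- The set $H$ has $h$ further rows.

For a value $\alpha$ and $j\in\{0,1\}$, define
$$P_j(v,\alpha)=\{(v,+,i):i\le\alpha+j\}\cup\{(v,-,i):i\le W+1-\alpha+j\}.$$

*Light items:* A testing site $g$ for the variable $v$ has one item for each value $\alpha$, with tidset
$$\{r_g,u_0\}\cup P_1(v,\alpha).$$
A setting site $g$ has one item for each satisfying assignment $\varphi$ to the variables of its constraint, with tidset
$$\{r_g\}\cup U\cup\bigcup_vP_0(v,\varphi(v)).$$
There are at most $QW^3$ light items.

*Heavy items:* There are six *types*:
$$\{u_0\},\quad\{u_1\},\quad\{u_2\},\quad\{u_3\},\quad S_+\cup U,\quad S_-\cup U.$$
For each type $Y$ and each $A\subseteq H$, there is an item that is false exactly on $Y\cup A$. Items of the last two types are called *cutters*.

All items are distinct and nonconstant. No two are complementary: two items of the same kind agree at $r_0$, and a light item agrees with every heavy item at its row $r_g$. We write $a(Z)$ for the number of heavy literals in $Z$, negated or not.

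### 5.2 Its minimal expressions

**Lemma 4** *If the system is satisfiable, then at least $2^{3Qh}$ minDNFs have size $s$. Moreover, at most a $2^{-s}$ fraction of $\mathcal M_s(1)$, and of $\mathcal M_{\le s}(1)$, has $a(Z)\le3Q-k$.*

*Proof* Fix a solution $\varphi$ and form one clause for each site $g$, starting with the light item that agrees with $\varphi$. At a setting site, add heavy items of types $\{u_1\},\{u_2\},\{u_3\}$. At a testing site, add a heavy item of type $\{u_0\}$ and one cutter of each type. The sets $A$ are arbitrary, so there are $2^{3Qh}$ choices.

A testing clause accepts only $r_g$. A setting clause accepts $r_g$ and its sets $P_0(v,\varphi(v))$. Thus each $r_g$ is private. The row $r_0$ is critical for every light literal, and $u_i$ is critical for the literals of type $\{u_i\}$. The two rows of $P_1(v,\varphi(v))\setminus P_0(v,\varphi(v))$ are critical for the cutters in a clause that tests $v$. All these expressions are therefore minimal.

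Any expression is specified by a word over the light items and the six types, together with a set $A$ for each heavy literal. The number of expressions with $|Z|\le s$ and $a(Z)\le3Q-k$ is thus at most
$$\bigl(4(QW^3+6)\bigr)^s\,2^{h(3Q-k)}\le2^{-s}\,2^{3Qh},$$
because $hk\ge s\log(8(QW^3+6))$. □

**Lemma 5** *Let $X=(h+6)(h+7+6\sqrt s)$. If the system is $\delta$-far and $X\le k$, then every minDNF $Z$ with $|Z|\le s$ has $a(Z)\le3Q-k$.*

*Proof* Partition the rows into $h+7$ *blocks*: the sets $S_0,S_+,S_-$, and a singleton for every other row. Heavy literals are constant on each block. Fix a private row for every clause and a critical row for every literal.

In a clause $C$, the private row falsifies no literal, and each critical row falsifies exactly its own literal. Hence the private row and the critical rows of the heavy literals lie in $a(C)+1$ different blocks, and they all satisfy the light literals of $C$. It follows that $a(C)\le h+6$. A light item meets at most six blocks, so $a(C)\le5$ if $C$ has an unnegated light literal. We distinguish four kinds of clause.

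(1) *$C$ has no unnegated light literal.* At most $h+4$ such clauses have their private row in a singleton block. Suppose that $j$ of them have it in one particular block among $S_0,S_+,S_-$. Regard $S_0$ as a union of one-row chains. A light item meets at most three chains of the block, each in an initial segment.

The heavy literals of these $j$ clauses are true on the whole block. Each clause therefore accepts a final segment of every chain in the block, and so the private rows lie in $j$ different chains. Each clause must reject the other $j-1$ private rows, and a negated light literal rejects at most three of them. Thus $j(j-1)/3\le s$, which gives $j\le2\sqrt s+1$. In total there are at most $h+7+6\sqrt s$ clauses of this kind, with at most $X$ heavy literals.

(2) *$C$ has at least two light literals, at least one of them unnegated.* Since $a(C)\le5$, we have $a(C)\le\frac57|C|$.

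(3) *$C$ has exactly one light literal, which is unnegated, and its private row is outside $S_0$.* Such a clause accepts an initial segment of every chain, so two of them cannot have private rows in the same chain. There are at most $6k$ chains in $S_+\cup S_-$, and the only other possible private rows are $u_0,\dots,u_3$. These clauses have at most $5(6k+4)\le50k$ heavy literals.

(4) *$C$ has exactly one light literal $y$, which is unnegated, and its private row is in $S_0$.* That row is $r_g$, where $g$ is the site of $y$. So each site has at most one such clause. The heavy literals accept $r_g$ and are therefore unnegated.

If $g$ is a testing site, then $y$ meets four blocks, so $a(C)\le3$. Equality forces critical rows in both $S_+$ and $S_-$.

If $g$ is a setting site, no literal has type $\{u_0\}$, since such a literal is true throughout $T(y)$. No type occurs twice, since two items of one type agree on $T(y)$. For $i\ge1$, a literal of type $\{u_i\}$ can only have $u_i$ as its critical row, and so it cannot occur together with a cutter. Hence $a(C)\le3$, and equality forces $C$ to contain no cutter.

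Call a clause of kind (4) *full* if $a(C)=3$. The other clauses of this kind satisfy $a(C)\le\frac23|C|$. If there are $F$ full clauses, the remaining clauses have at most $4(Q-F)$ literals. Therefore
$$a(Z)\le3F+\tfrac57\cdot4(Q-F)+50k+X=3Q-\tfrac17(Q-F)+50k+X. \tag{2}$$

It remains to bound $F$. Suppose that a full testing clause gives $v$ the value $\alpha$, and a full setting clause gives it the value $\beta$. The setting clause has no cutter, so it accepts all of $P_0(v,\beta)$. The testing clause has a critical row in each of the two chains of $P_1(v,\alpha)$, and $Z$ rejects both rows. Hence
$$\beta<\alpha+1\qquad\text{and}\qquad W+1-\beta<W+2-\alpha,$$
so $\alpha=\beta$.

Give each variable the value used by one of its full testing clauses, or an arbitrary value if it has none. By the equality just proved, a constraint is satisfied whenever all four sites of one of its groups have full clauses. Every violated constraint thus has at least $B$ sites without a full clause. So $Q-F\ge\delta kB\ge400k$, and (2) gives $a(Z)\le3Q-k$. □

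### 5.3 Computational complexity

We need two standard results. The first is the quasilinear PCP theorem (Dinur 2007), combined with occurrence reduction (Papadimitriou and Yannakakis 1991). It maps a 3-CNF formula with $N$ clauses, in polynomial time, to one with $M$ clauses, where $N\le M\le N\log^{O(1)}N$ and each variable occurs $O(1)$ times. Satisfiable formulas remain satisfiable. For unsatisfiable formulas, every assignment violates at least $\gamma M$ of the new clauses, where $\gamma>0$ is a constant.

The second is the routing theorem of Beneš (1965). Every permutation of $L=2^\lambda$ positions is a composition of $2\lambda-1$ stages, computable in time polynomial in $L$. Each stage swaps some pairs of positions whose binary indices differ only in one coordinate, which is fixed for that stage.

**Lemma 6** *A 3-CNF formula with $N$ clauses can be converted, in time $2^{O(L^{1/3})}$, to a constraint system with*
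$$k=\Theta(\lambda^2L^{2/3}),\qquad\log W=\Theta(L^{1/3}/\lambda),\qquad\delta=\Theta(1/\lambda),$$
*where $N\le L\le N\log^{O(1)}N$ and $\lambda=\log L$. The system is satisfiable if the formula is, and $\delta$-far otherwise.*

*Proof* Apply the PCP theorem. Arrange the occurrences of variables in two lists, one grouped by variable and one grouped by clause. With dummy entries, pad every group to the same constant length, a power of two. Then pad both lists to a common length $L=2^\lambda=\Theta(M)$. Route the first list to the second in $2\lambda-1$ stages.

Let $b$ be a power of two within a factor two of $L^{1/3}/\lambda$. At each of the $2\lambda$ levels, cut the list into *bundles* of $b$ consecutive positions. For large $N$, no group is split. Each bundle is a variable with $W=2^b$ values, which record one truth value per position. We attach the following constraints to bundles.

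- In a bundle of the first level, occurrences of the same variable have equal values.
- A later bundle holds the values routed to it from at most two bundles of the preceding level.
- In a bundle of the last level, all clauses are satisfied.

There are $k=(2\lambda+1)L/b$ constraints, and a satisfying truth assignment gives a solution.

Conversely, suppose that an assignment violates $j$ constraints. At most $jb$ occurrences pass through a bundle with a violated constraint attached. Read a truth assignment from the consistent bundles of the first level, and complete it arbitrarily. It satisfies every clause that contains none of those occurrences. For an unsatisfiable formula we get $jb\ge\gamma M$, so we may take $\delta=\gamma M/((2\lambda+1)L)$. □

**Theorem 4** *Assume rETH. There is a constant $c$ such that no algorithm with expected running time*
$$2^{O(s^{3/2}/\log^cs)}(nm)^{O(1)}$$
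*samples from $\mathcal M_{\le s}(1)$ within total variation distance $1/2$ of uniform on all clarified datasets. The same holds for $\mathcal M_s(1)$, and for negation-free minDNFs of clarified categorical datasets.*

*Proof* Apply Lemma 6 and build the dataset of Sect. 5.1. Its parameters satisfy
$$B=\Theta(\lambda),\qquad s=\Theta(\lambda^3L^{2/3}),\qquad h=O(L^{1/3}),\qquad X=O(\lambda^{3/2}L^{2/3}).$$
Thus $X\le k$ for large $N$. The dataset can be built in time $2^{O(L^{1/3})}=2^{o(N)}$.

Run the sampler for ten times its expected time bound. Accept if it returns a minDNF $Z$ with $|Z|\le s$ and $a(Z)>3Q-k$. By Lemma 5, an unsatisfiable formula is never accepted. By Lemma 4, a satisfiable formula is accepted with probability at least $1/2-2^{-s}-1/10>1/3$, and repetition reduces the error.

We have $s^{3/2}=N\log^{O(1)}N$ and $\log s=\Theta(\log N)$. For a large enough constant $c$, the total time is $2^{o(N)}$, contradicting rETH.

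For categorical data, pair each item with its complement to form a binary attribute. The new dataset is clarified, because no two original items were complementary. Its negation-free minDNFs are exactly the minDNFs of the original dataset. □

Li and Zaki measure non-uniformity by the ratio of the largest to the smallest probability of a minDNF. By Lemma 4, the proof also excludes samplers for which this ratio is at most $2^{s-1}$. Furthermore, repeating one row $r_g$ does not affect minimality, and enough copies give the expressions of Lemma 4 support at least $(1-\varepsilon)n$. For fixed $\varepsilon$, the lower bound therefore also holds at the threshold $\sigma=\lfloor(1-\varepsilon)n\rfloor$.

### 5.4 Necessity of the assumptions

Guruswami et al. (2024) proved the following under the exponential time hypothesis. For some constant $\delta>0$ and every computable $f$, no algorithm with time $f(k)W^{O(1)}$ distinguishes satisfiable systems of $k$ binary constraints from $\delta$-far ones. Their proof is a reduction from 3-SAT, so under rETH it applies to randomized algorithms.

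**Theorem 5** *Assume rETH. In each of the following settings, no algorithm samples minDNFs of size at most $s$ within total variation distance $1/2$ of uniform in expected time $f(s)(nm)^{O(1)}$, for any computable $f$.*

*(a) Negation is allowed, but items may have equal tidsets.*

*(b) The dataset is clarified but need not be categorical, and negation is forbidden.*

*(c) The dataset is clarified and negation is allowed, but every clause must accept more than half the rows.*

*Proof* For constant $\delta$, the construction has $s=O(k)$ and $2^h=(kW)^{O(1)}$. Repeating all constraints equally often lets us assume that $k$ exceeds any given constant. In each case we modify the dataset so that Lemma 4 is unaffected and the conclusion of Lemma 5 holds. The test in the proof of Theorem 4 then distinguishes the two kinds of system.

(a) Delete the rows $H$, keeping the $2^h$ items of each type as duplicates. There are now seven blocks, so $X$ can be replaced by $6(7+6\sqrt s)\le k$.

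(b) Let $H$ be an ordered set of $2^h-1$ rows, and let $A$ range over its $2^h$ initial segments. Only the bound for clauses of kind (1) changes. These now consist of unnegated heavy items, so each accepts a final segment of $H$. At most one has its private row in $H$, and at most one has it in each of the seven other blocks. Since the sets $A$ are nested, at most one literal per clause has its critical row in $H$. Each clause thus has at most eight literals, and $X$ can be replaced by 64.

(c) Take the dataset of (b), with $n$ rows, and add $n+1$ rows on which every item is true. A clause accepts a majority exactly when it has no negation. A single such clause has at most eight heavy literals. In an expression with several such clauses, the new rows are neither private nor critical, so the analysis of (b) applies. □

## 6 Conclusions

Once equal columns are merged and negation is allowed, the rarity of short minimal expressions is bounded in terms of their size alone. For support thresholds up to $n/2$, exact uniform sampling takes expected time $2^{O(s^{3/2}\log s)}n$. Under rETH, neither a Markov chain nor any other method can improve the exponent $3/2$.

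These are worst-case bounds, and the factor depending on $s$ is very large. We make no claim about speed on benchmark data, where the cost is governed by the actual fraction of words that pass the test. The logarithmic gap between Theorems 3 and 4 remains open, as does the best dependence on $\varepsilon$.
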